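# Multilevel Broadcast Channels with Side Information: A Larger Inner Bound, Capacity Results, and When Superposition Is Optimal

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the finite-alphabet three-receiver multilevel broadcast channel (MBC) with side information (SI) known non-causally at the transmitter. All receivers want a common message, receiver 1 also wants a private message, and receiver 2 is a degraded version of receiver 1. We derive an achievable rate region that contains those of Hajizadeh–Hodtani and Bahrami–Hodtani and, on suitable channels, exceeds them by arbitrarily many bits in both rates. It is the capacity region, with an exponential strong converse, whenever receiver 3 knows the SI and receiver 1 either knows the SI or is deterministic. Receiver 2 need not know the SI. We then settle all eight ways of giving the SI to the receivers: three-layer superposition with Gel'fand–Pinsker binning is optimal for every MBC if and only if receivers 1 and 3 both have it. In the other six cases its worst-case loss is unbounded. Finally, we find the capacity region of linear deterministic MBCs with uniform SI, without giving the SI to any receiver.

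## I. INTRODUCTION

The broadcast channel (BC) goes back to Cover [1]. Körner and Marton [2] solved the two-receiver case with degraded message sets, and Marton [3] introduced coding with correlated auxiliary codewords. Borade *et al.* [4] proposed multilevel BCs. Nair and El Gamal [5] found the capacity region of the three-receiver MBC by indirect decoding.

For a single receiver, the capacity with non-causal SI at the transmitter is due to Gel'fand and Pinsker [6]. Steinberg [7] bounded the capacity region of the degraded BC with SI and determined it when the stronger receiver is informed. Steinberg and Shamai [8] added SI to Marton's region. Lapidoth and Wang [9] solved the semideterministic BC with private messages and showed that its deterministic receiver does not need the SI. Khisti *et al.* [10] and Nair, El Gamal and Chia [11] studied sending one message to two uninformed receivers.

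Hajizadeh and Hodtani [12] gave an achievable region for the MBC with SI, based on three superposed layers. Their converses for the MBC require SI at all three receivers and at least one deterministic output. Bahrami and Hodtani [13] introduced a third auxiliary random variable. Their inner and outer bounds are not shown to meet in general, even when all receivers are informed.

In this paper we improve Theorem 1 of [12] as follows.

1. Theorem 1 gives a larger achievable region. It contains the regions of [12] and [13] and the rate of [11].
2. Theorem 2 shows that this region is the capacity region when receiver 3 is informed and receiver 1 is informed or deterministic.
3. Theorem 3 identifies exactly the sets of informed receivers for which three-layer superposition is always optimal. It also shows that the gain of Theorem 1 over [12] and [13] is unbounded.
4. Theorem 4 shows that the region is also tight for linear deterministic MBCs with uniform SI.

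We do not determine the capacity region of every MBC with SI.

Several tools are borrowed. The coding scheme combines the ideas of [3], [5], [6] and [11], and we analyze it by the random binning method of Yassaee, Aref and Gohari [14]. The converse nests auxiliary variables of the type used in [7] inside those of the type used in [5]. We make it a strong converse by a change of measure, as in Tyagi and Watanabe [15]. Without SI, the exponential strong converse is known from Kosut and Kliewer [16]. The channels of Theorem 3 exploit the logarithmic overhead of one-shot coding studied by Li and El Gamal [17].

Section II contains definitions and preliminaries. Section III proves the inner bound and the capacity theorem. Section IV treats the optimality of superposition, Section V gives the linear example, and Section VI concludes.

## II. BASIC DEFINITIONS AND PRELIMINARIES

### A. Basic definitions

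All alphabets are finite and logarithms are to base 2. We write $[K]=\{1,\dots,K\}$, and $\mathrm{KL}$ denotes relative entropy. Juxtaposition, as in $UV$, denotes a tuple.

***Definition 1:*** A BC with SI consists of an i.i.d. state $S\sim p(s)$ and a memoryless channel $w(y_1,y_2,y_3|x,s)$. It is an *MBC* if $w=p(y_1,y_3|x,s)\,p(y_2|y_1)$.

***Definition 2:*** A code of length $n$ and rates $(R_0,R_1)$ has uniform messages $M_j\in[\lceil 2^{nR_j}\rceil]$, $j=0,1$, independent of each other and of $S^n$. The input $X^n$ is a function of $(M_0,M_1,S^n)$. Receiver 1 estimates $(M_0,M_1)$ from $Y_1^n$, and receivers 2 and 3 estimate $M_0$ from $Y_2^n$ and $Y_3^n$, respectively. Let $P_c$ be the probability that all estimates are correct. The capacity region $\mathcal C$ is the closure of the set of nonnegative rate pairs for which $P_c\to1$ is possible.

***Definition 3:*** Receiver $k$ is *informed* if $S$ is a function of $Y_k$. It is *deterministic* if $Y_k$ is a function of $(X,S)$. For $\mathcal I\subseteq\{1,2,3\}$, the channel $w^{\mathcal I}$ is obtained from $w$ by replacing $Y_k$ with $(Y_k,S)$ for each $k\in\mathcal I$.

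### B. Preliminaries

Auxiliary random variables are always conditionally independent of the outputs given $(X,S)$. For auxiliaries $A$ and $B$, put

$$G_k(A|B)=I(A;Y_k|B)-I(A;S|B)=H(A|B,S)-H(A|B,Y_k),$$

and write $G_k(A)$ when $B$ is constant. Then $G_k(AB)=G_k(B)+G_k(A|B)$. Three further properties are immediate.

- **(P1)** $G_k(A|B)\le I(A;Y_k|B,S)$, with equality if receiver $k$ is informed.
- **(P2)** In an MBC, $G_2(A|B)\le G_1(A|B)$.
- **(P3)** A deterministic output $Y_k$ may serve as an auxiliary, and $G_k(Y_k|B)=H(Y_k|B,S)$.

Telescoping $H(A^i,B_{i+1}^n|C)$ over $i$ gives the Csiszár–Körner identity [18]

$$H(A^n|C)-H(B^n|C)=\sum_{i=1}^n\big[H(A_i|C,A^{i-1},B_{i+1}^n)-H(B_i|C,A^{i-1},B_{i+1}^n)\big].\tag{1}$$

The conditional entropy $H(A|B)$ is uniformly continuous in total variation, with a modulus that depends only on the alphabet of $A$ [19].

***Lemma 1*** [14, Theorem 1]**:** Let $(A_1^n,\dots,A_t^n,S^n)$ be i.i.d. copies of $(A_1,\dots,A_t,S)$. Let $F_j$ be the index of $A_j^n$ under a uniform random binning of rate $\rho_j$, the binnings being independent. Suppose that

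$$\sum_{j\in\mathcal J}\rho_j<H\big((A_j)_{j\in\mathcal J}\,\big|\,S\big)$$

for every nonempty $\mathcal J\subseteq[t]$. Then the expected total variation distance between the law of $(S^n,F_1,\dots,F_t)$ and the product of $p(s^n)$ with uniform laws tends to zero.

## III. MULTILEVEL BROADCAST CHANNEL WITH SIDE INFORMATION

We use five auxiliaries $U,V,W_1,W_2,W_3$. Receiver $k$ works with the set $D_k$, where

$$D_1=UVW_1W_2,\qquad D_2=UW_2,\qquad D_3=UVW_3.$$

Define

$$\mathcal D_0=\{U,\ UV,\ UW_2,\ UVW_2\},\qquad \mathcal D=\mathcal D_0\cup\{D_3,\ UVW_2W_3,\ D_1,\ UVW_1W_2W_3\}.$$

Given a real number $f_A$ for each auxiliary $A$, put $f(D)=\sum_{A\in D}f_A$ and $r(D)=H(D|S)-f(D)$.

***Theorem 1:*** Let $\mathcal R_{\rm in}$ be the set of nonnegative pairs $(R_0,R_1)$ such that, for some $P_{UVW_1W_2W_3X|S}$ and some real numbers $f_A$,

$$\begin{aligned}
R_0&\le r(D)&&(D\in\mathcal D),\\
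R_0+R_1&\le r(D)&&(D\in\mathcal D,\ W_1\in D),\\
r(D_k)&\le G_k(D_k)&&(k=1,2,3),\\
r(D_1)-r(D)&\le G_1(D_1|D)&&(D\in\mathcal D_0).
\end{aligned}\tag{2}$$

Then $\mathcal R_{\rm in}\subseteq\mathcal C$ for every BC with SI.

In the specializations below, an auxiliary that we set to a constant gets $f_A=0$. The other $f_A$ are specified through values of $r$.

***Corollary 1.1:*** $\mathcal R_{\rm in}$ contains the *superposition region* $\mathcal R_{\rm sup}$, the set of nonnegative pairs such that, for some $P_{UVWX|S}$,

$$\begin{aligned}
R_0&\le G_2(U),&&\text{(3a)}\\
R_0&\le G_3(UV),&&\text{(3b)}\\
R_0+R_1&\le G_1(UVW),&&\text{(3c)}\\
R_0+R_1&\le G_2(U)+G_1(VW|U),&&\text{(3d)}\\
R_0+R_1&\le G_3(UV)+G_1(W|UV).&&\text{(3e)}
\end{aligned}$$

For an MBC, $\mathcal R_{\rm sup}$ contains the regions of [12, Theorem 1] and [13, Theorem 1].

*Proof:* Take $W_2,W_3$ constant, $W_1=W$, $r(U)=G_2(U)$, $r(UV)=G_3(UV)$ and $r(D_1)=R_0+R_1$. Then (2) reduces to (3a)–(3e).

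The constraints of [13] include (3a), (3b), (3c), (3e) and $R_1\le G_1(VW|U)$, so they also imply (3d).

The region of [12] assumes the Markov chain $U\to(V,S)\to X$ and is given by

$$\begin{aligned}
R_0&\le\min\{G_2(U),\ I(V;Y_3)-I(UV;S)\},\\
R_1&\le I(X;Y_1|U)-I(V;S|U)-I(X;S|V),\\
R_0+R_1&\le I(V;Y_3)-I(UV;S)+G_1(X|V).
\end{aligned}$$

Since $H(X|V,S)=H(X|U,V,S)$, we have $I(X;S|V)\ge I(X;S|UV)$ and $G_1(X|V)\le G_1(X|UV)$. With $W=X$, these give (3a), (3b), (3e) and $R_1\le G_1(VW|U)$. Then (3d) follows, and (3c) follows from (P2). ∎

***Corollary 1.2:*** For an MBC, $\mathcal R_{\rm in}$ contains $(R_0,0)$ for every rate $R_0\ge0$ given by [11], that is, whenever

$$R_0\le\min\Big\{G_2(UW_2),\ G_3(UW_3),\ \tfrac12\big[G_2(UW_2)+G_3(UW_3)-I(W_2;W_3|U,S)\big]\Big\}.$$

*Proof:* Take $V,W_1$ constant, $r(U)=R_0$ and $r(D_3)=G_3(UW_3)$. If $R_0\ge G_2(U)$, take $r(D_2)=G_2(UW_2)$ and use

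$$r(UW_2W_3)=r(D_2)+r(D_3)-r(U)-I(W_2;W_3|U,S).$$

If $R_0<G_2(U)$, replace $W_2$ by a constant. In both cases the constraints involving $G_1$ follow from (P2). ∎

***Corollary 1.3:*** For an MBC with receiver 1 deterministic, $\mathcal R_{\rm in}$ contains every nonnegative pair such that, for some $P_{UVX|S}$,

$$\begin{aligned}
R_0&\le\min\{G_2(U),\ G_3(UV)\},\\
R_1&\le H(Y_1|U,S),\\
R_0+R_1&\le G_3(UV)+H(Y_1|U,V,S).
\end{aligned}\tag{4}$$

*Proof:* Use the $V$ of (4) as $W_3$. Take $W_1=Y_1$, and let the $V$ and $W_2$ of Theorem 1 be constant. Set $r(U)=R_0$, $r(D_3)=G_3(UW_3)$ and $r(D_1)=R_0+H(Y_1|U,S)$. Then

$$r(UW_1W_3)=r(D_1)+r(D_3)-r(U)-I(Y_1;W_3|U,S)=G_3(UW_3)+H(Y_1|U,W_3,S).$$

Now (2) follows from (4), (P2) and (P3). ∎

*Proof of Theorem 1:* If $R_0=0$, then $R_1\le G_1(D_1)$, which is achievable by [6]. Assume $R_0>0$.

Appending $b$ independent uniform bits to an auxiliary $A$ and adding $b$ to $f_A$ changes nothing in (2). We may therefore assume that all $f_A>0$. For a small $\epsilon>0$, increase each $f_A$ by $\epsilon$ and decrease $R_0$ by $6\epsilon$. Then (2) gives

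$$R_0+R_1\mathbf 1\{W_1\in D\}+f(D)<H(D|S)\qquad(D\in\mathcal D),\tag{5}$$

$$f(D_k)>H(D_k|Y_k)\quad(k=1,2,3),\qquad f(D_1\setminus D)>H(D_1|D,Y_1)\quad(D\in\mathcal D_0).\tag{6}$$

***Codebook generation:*** Consider an experiment in which all variables are drawn i.i.d. from their joint law. Put $\bar U=U$, $\bar V=UV$ and $\bar W_k=D_k$. For each auxiliary $A$, let $F_A$ be a random bin index of rate $f_A$ of the sequence $\bar A^n$. Write $F$ for these five indices together. Let $M_0$ and $M_1$ be further bin indices of $U^n$ and $D_1^n$, of rates $R_0$ and $R_1$.

Any nonempty collection of the seven indices bins sets whose union is some $D\in\mathcal D$. Its total rate is at most the left side of (5). By Lemma 1, $(M_0,M_1,F)$ is asymptotically uniform and independent of $S^n$.

***Decoding:*** Receiver $k$ picks any value of $D_k^n$ that is jointly typical with $Y_k^n$ and has the bin indices $F_A$, $A\in D_k$. It outputs the corresponding message indices.

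For $k=2,3$, there are at most $2^{n(H(D_k|Y_k)+\delta)}$ typical candidates, where $\delta>0$ can be made arbitrarily small. A candidate with the wrong $U^n$ matches the indices with probability at most $2^{-nf(D_k)}$.

For $k=1$, consider a wrong candidate, and let $D$ be the set of $A\in D_1$ for which its $\bar A^n$ is correct. Then $D\in\mathcal D_0\cup\{\emptyset\}$. For each $D$ there are at most $2^{n(H(D_1|D,Y_1)+\delta)}$ such typical candidates. Each matches with probability at most $2^{-nf(D_1\setminus D)}$.

By (6), the expected error probability vanishes. Fix binnings for which both the error probability and the distance in Lemma 1 vanish.

***Encoding:*** Now let $(M_0,M_1,F)$ be exactly uniform and independent of $S^n$, with $F$ known to all terminals. The transmitter draws $X^n$ from its conditional law given $(M_0,M_1,F,S^n)$ in the experiment, and arbitrarily where that law is undefined. The resulting law of messages, $F$, states, inputs and outputs differs from that of the experiment by $o(1)$ in total variation. Hence the error probability still vanishes. Fixing the best value of $F$ and of the transmitter's randomness gives a deterministic code. Finally let $\epsilon\to0$. ∎

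Next let $\mathcal R_{\rm out}$ be the set of nonnegative pairs such that, for some $P_{UVX|S}$,

$$\begin{aligned}
R_0&\le\min\{I(U;Y_2)-I(U;S),\ I(UV;Y_3|S)\},\\
R_1&\le I(X;Y_1|U,S),\\
R_0+R_1&\le I(UV;Y_3|S)+I(X;Y_1|U,V,S).
\end{aligned}\tag{7}$$

***Theorem 2:*** Consider an MBC with SI.

(i) For each $(R_0,R_1)\notin\mathcal R_{\rm out}$ there is $\alpha>0$ such that every code with these rates has $P_c\le2^{-n\alpha}$.

(ii) If receiver 3 is informed and receiver 1 is informed or deterministic, then $\mathcal C=\mathcal R_{\rm in}=\mathcal R_{\rm out}$. If receivers 1 and 3 are both informed, this region also equals $\mathcal R_{\rm sup}$.

***Proof:***

*Achievability:* Suppose receivers 1 and 3 are informed, and take $W=X$. By (P1), the inequalities (7) imply (3a), (3b), (3d) and (3e). Then (P2) gives (3c). If receiver 3 is informed and receiver 1 is deterministic, then (7) is the same as (4).

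*Converse:* We first show that the union defining $\mathcal R_{\rm out}$ can be taken over a compact set. For each $u$, apply Carathéodory's theorem to $V$, preserving $p(x,s|u)$, $H(Y_1|V,S,U=u)$ and $H(Y_3|V,S,U=u)$. This allows $|\mathcal V|\le|\mathcal X||\mathcal S|+2$. Then apply it to $U$, preserving $p(x,s)$, $H(S|U)-H(Y_2|U)$, $H(Y_1|U,S)$, $H(Y_1|U,V,S)$ and $H(Y_3|U,V,S)$. This allows $|\mathcal U|\le|\mathcal X||\mathcal S|+4$.

Consequently $\mathcal R_{\rm out}$ is closed. Moreover, if $(R_0,R_1)\notin\mathcal R_{\rm out}$, there is $\gamma>0$ such that every $P_{UVX|S}$ violates some inequality of (7) by at least $\gamma$.

Take a code with $P_c>0$. Put $\eta=-\frac2n\log P_c$ and $Y=(Y_1,Y_2)$. Let $P$ be the law induced by the code when $Y^n$ and $Y_3^n$ are made conditionally independent given $(X^n,S^n)$, with their marginal channels unchanged. Given $(M_0,M_1,S^n)$, the success probability under $P$ is at least the square of the original one. By Jensen's inequality, $P(\text{success})\ge P_c^2$.

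Let $Q$ be $P$ conditioned on success. Then $\mathrm{KL}(Q\|P)\le n\eta$. Under $Q$, the message $M_0$ is a function of $Y_2^n$ and also of $Y_3^n$, and $M_1$ is a function of $Y^n$. Entropies are computed under $Q$ until stated otherwise. Define

$$U_i=(M_0,Y_2^{i-1},S_{i+1}^n),\qquad V_i=(S^{i-1},Y_1^{i-1},Y_{3,i+1}^n).$$

Then $(U_i,V_i,S_i)$ is equivalent to $(M_0,S^n,Y^{i-1},Y_{3,i+1}^n)$. Symbols without a time index refer to an independent uniform time, which is appended to $U$.

Each term in a chain-rule expansion of $\mathrm{KL}(Q\|P)$ is a cross-entropy minus an entropy, and is at most $n\eta$. This gives

$$H(M_0|S^n)\ge n(R_0-\eta),\qquad H(M_1|M_0,S^n)\ge n(R_1-\eta),$$

$$H(S^n)\ge n\big(H(S)-\eta\big),\qquad H(Y^n|M_0,M_1,S^n)\ge n\big(H(Y|X,S)-\eta\big).$$

The second line uses $\mathbb E[-\log p(S)]\ge H(S)$ and $\mathbb E[-\log w(Y|X,S)]\ge H(Y|X,S)$.

For receiver 2, apply (1) to $(Y_2^n,S^n)$ given $M_0$:

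$$\begin{aligned}
n(R_0-\eta)&\le H(M_0|S^n)=I(M_0;Y_2^n)-I(M_0;S^n)\\
&=H(Y_2^n)-H(S^n)-n\big[H(Y_2|U)-H(S|U)\big]\\
&\le n\big[I(U;Y_2)-I(U;S)+\eta\big].
\end{aligned}\tag{8}$$

For receivers 3 and 1,

$$n(R_0-\eta)\le I(M_0;Y_3^n|S^n)\le nH(Y_3|S)-H(Y_3^n|M_0,S^n),\tag{9}$$

$$n(R_1-\eta)\le I(M_1;Y^n|M_0,S^n)\le H(Y^n|M_0,S^n)-nH(Y|X,S)+n\eta.\tag{10}$$

The backward chain rule, the forward chain rule and (1) give, respectively,

$$H(Y_3^n|M_0,S^n)\ge nH(Y_3|U,V,S),\qquad H(Y^n|M_0,S^n)\le nH(Y|U,S),$$

$$H(Y^n|M_0,S^n)-H(Y_3^n|M_0,S^n)=n\big[H(Y|U,V,S)-H(Y_3|U,V,S)\big].$$

Substituting these into (9), (10) and their sum yields

$$\begin{aligned}
R_0&\le I(UV;Y_3|S)+\eta,\\
R_1&\le H(Y|U,S)-H(Y|X,S)+2\eta,\\
R_0+R_1&\le I(UV;Y_3|S)+H(Y|U,V,S)-H(Y|X,S)+3\eta.
\end{aligned}\tag{11}$$

It remains to restore the true state and channel laws. Let

$$Q^*=p(s)\,Q(u,v,x|s)\,w(y,y_3|x,s).$$

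The tuple $(U_i,V_i,X_i,S_i)$ is a function of $(M_0,M_1,S^n,Y_3^n,Y^{i-1})$. Given the latter, $Y_i$ has law $w(\cdot|X_i,S_i)$ under $P$. By the chain rule and convexity, the conditional divergence of $Q_{Y|UVXS}$ from the true channel is at most $\eta$. The same holds for $Y_3$, by expanding in reverse time and conditioning on $(M_0,M_1,S^n,Y^n,Y_{3,i+1}^n)$. Also $\mathrm{KL}(Q_S\|p)\le\eta$.

Thus $Q$ has divergence at most $2\eta$ from $Q^*$ on each of the marginals $(S,U,V,X,Y)$ and $(S,U,V,X,Y_3)$. The final bounds in (8) and (11) are combinations of conditional entropies of $S$ or of outputs, each determined by one of these marginals. By Pinsker's inequality and uniform continuity, passing to $Q^*$ changes each bound by at most $\omega(\eta)$. Here $\omega$ depends only on the channel alphabets, and $\omega(\eta)\to0$ as $\eta\to0$.

Under $Q^*$, degradedness gives $H(Y|U,S)-H(Y|X,S)=I(X;Y_1|U,S)$, and likewise with $UV$ in place of $U$. So (7) holds to within $3\eta+\omega(\eta)$. Hence $3\eta+\omega(\eta)\ge\gamma$, which bounds $\eta$ away from zero uniformly over all codes. This proves (i), and (ii) follows. ∎

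***Corollary 2.1:*** If all three receivers of an MBC are informed, its capacity region is (7) with $I(U;Y_2)-I(U;S)$ replaced by $I(U;Y_2|S)$.

This closes the gap left in [13]. Theorem 2 also contains the MBC capacity theorem of [5], for constant $S$, and the informed-decoder theorem of [7], for $Y_3=Y_1$.

***Remark 1:*** Suppose in Corollary 2.1 that $Y_3$ is deterministic. Then $V=Y_3$ is optimal, and the sum-rate bound becomes $H(Y_3|S)+I(X;Y_1|U,Y_3,S)$. Theorem 2 of [12] states this bound without the conditioning on $U$, which cannot be dropped. For example, let $S$ be constant, let $X=(X',X'')$ be two bits, and let $Y_1=X$, $Y_2=X'$ and $Y_3=X''$. The region stated there contains $(1,1)$. However, (7) gives

$$2R_0+R_1\le I(U;X')+H(X'')+H(X'|U,X'')\le2.$$

## IV. OPTIMALITY OF SUPERPOSITION CODING WITH SIDE INFORMATION

***Theorem 3:*** Let $\mathcal I\subseteq\{1,2,3\}$.

(i) If $\{1,3\}\subseteq\mathcal I$, then $\mathcal R_{\rm sup}(w^{\mathcal I})=\mathcal C(w^{\mathcal I})$ for every MBC $w$.

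(ii) Otherwise, for every integer $\Delta\ge1$ there are an MBC $w$ with deterministic outputs and rates $R_0^*,R_1^*>\Delta$ such that

$$(R_0^*,R_1^*)\in\mathcal C(w^{\mathcal I}),\qquad (R_0^*-\Delta,\ R_1^*-\Delta)\notin\mathcal R_{\rm sup}(w^{\mathcal I}).$$

If $1\notin\mathcal I$, the pair $(R_0^*,R_1^*)$ can be taken in $\mathcal R_{\rm in}(w)$.

***Corollary 3.1:*** With SI at the transmitter only, there are MBCs on which Theorem 1 exceeds the regions of [12] and [13] by any prescribed number of bits in both rates.

Part (i) follows from Theorem 2. For part (ii) we need two lemmas. Fix

$$\kappa=40\Delta+8,\qquad K=2^\kappa,\qquad \mu=20\kappa,\qquad m=2^\mu,$$

and let $\Sigma$ be an alphabet of four symbols. Both constructions use a variable

$$\Theta=(L,B_1,\dots,B_K)\in[m]\times(\Sigma^m)^K,$$

whose alphabet has size $2^h$ with $h=\mu+2Km$. An index $N\in[K]$ selects the word $B_N$. The first $L$ symbols of that word overwrite the first $L$ symbols of a transmitted word.

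***Lemma 2:*** Let $\sigma$ be a random word over $\Sigma$ of random length $L\in[m]$, and let $Z\in\Sigma^m$ have $\sigma$ as a prefix. Put $d=\mu+2\mathbb EL-H(\sigma)$. Then

$$H(\sigma)-H(Z)\le\min\{\mu,\ d/8+4\}.$$

*Proof:* The first bound holds because $H(\sigma)-H(Z)\le H(\sigma|Z)\le H(L)$.

For the second, note that $H(Z)$ is concave in $P_{Z|\sigma}$. We may therefore assume that $Z$ is a function of $\sigma$. Put $g=H(\sigma)-H(Z)=H(\sigma|Z)$.

We have $d=\mathrm{KL}(P_\sigma\|\pi)$, where $\pi$ gives each word of length $\ell$ probability $4^{-\ell}/m$. Words with the same image have distinct lengths. Let $\rho$ be the number of words shorter than $\sigma$ that have the same image. Then the conditional $\pi$-probability of $\sigma$ given its image is at most $4^{-\rho}$. The chain rule gives $d\ge2\mathbb E\rho-g$.

The pair $(Z,\rho)$ determines $\sigma$, so $g\le H(\rho)$. Comparing $\rho$ with the geometric law of ratio $2^{-2/9}<7/8$ gives

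$$g\le\tfrac29\mathbb E\rho+3\le\tfrac19(d+g)+3.$$

Hence $g\le d/8+27/8$. ∎

***Lemma 3:*** Let $(\Omega,\Theta,N,Z)$ have any finite joint law under which $Z\in\Sigma^m$ agrees with $B_N$ in its first $L$ symbols. Put

$$\Phi=h-H(\Theta|\Omega,N)+H(Z|\Omega,N)-2\mathbb EL.$$

Then $\Phi\ge0$. If $H(N|\Omega,\Theta)\ge\kappa-5\Delta$, then $\Phi\ge14\kappa-4$.

*Proof:* The first claim follows from

$$H(\Theta|\Omega,N)-H(Z|\Omega,N)\le H(\Theta|Z,N)\le h-2\mathbb EL.$$

For the second, draw $N'$ from $P_{N|\Omega\Theta}$, independently of $(N,Z)$ given $(\Omega,\Theta)$. By Fano's inequality,

$$\tfrac78\kappa+1=\kappa-5\Delta\le H(N|N')\le1+\kappa\Pr(N\ne N').$$

Thus $\Pr(N=N')\le1/8$.

Let $C=(\Omega,N,N')$, and let $\sigma$ be the length-$L$ prefix of $B_N$. For a value $c$ of $C$ in which $N=\nu$, define

$$d_j(c)=2m-H(B_j|c)\ge0,\qquad g(c)=H(\sigma|c)-H(Z|c).$$

The word $\sigma$ determines $L$ and all but $m-L$ symbols of $B_\nu$. Therefore

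$$H(L,B_\nu|c)\le H(\sigma|c)+2m-2\mathbb E[L|c].\tag{12}$$

By (12) and subadditivity of entropy,

$$h-H(\Theta|c)+H(Z|c)-2\mathbb E[L|c]\ \ge\ \mu-g(c)+\sum_{j\ne\nu}d_j(c).$$

Average over $c$, and use $H(\Theta|\Omega,N)\le H(\Theta|C)+\kappa$ and $H(Z|\Omega,N)\ge H(Z|C)$. This gives

$$\Phi\ge\mu-\kappa+\mathbb E\big[\mathbf 1\{N\ne N'\}\,d_{N'}(C)-g(C)\big].\tag{13}$$

The law of $(\Omega,\Theta,N,N')$ is unchanged when $N$ and $N'$ are exchanged. So $d_{N'}(C)$ may be replaced by $d_N(C)$ in (13).

Inequality (12) also gives $\mu+2\mathbb E[L|c]-H(\sigma|c)\le\mu+d_\nu(c)$. By Lemma 2, we have both $g(c)\le\mu$ and $g(c)\le(\mu+d_\nu(c))/8+4$. Use the first bound when $N=N'$ and the second when $N\ne N'$. Then

$$\Phi\ge\mu-\kappa-\frac\mu8-\frac\mu8-4=14\kappa-4.\qquad∎$$

***Proof of Theorem 3(ii):*** At least one of the following two cases applies.

***Case 1: $1\notin\mathcal I$.*** The state is $S=N$, uniform on $[K]$. The input is $X=(X_0,\Theta,T,Z')$, where $X_0\in\{0,1\}^{m-1}$, $T\in\{0,1\}^L$ and $Z'\in\Sigma^m$. Let $Z$ be $Z'$ with its first $L$ symbols overwritten by those of $B_N$. The outputs are

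$$Y_1=(X_0,\Theta,T),\qquad Y_2=X_0,\qquad Y_3=Z.$$

Put $R_0^*=m-1$ and $R_1^*=h+(m+1)/2$.

*Achievability:* Choose $X_0,\Theta,Z'$ independent and uniform, let $T$ consist of $L$ fresh uniform bits, and make all of these independent of $N$. Apply Corollary 1.3 with $U=X_0$ and $V=Z$. The word $Z$ is uniform and independent of $(X_0,N)$. Hence

$$G_2(U)=m-1,\quad G_3(UV)=2m,\quad H(Y_1|U,S)=R_1^*,\quad I(Y_1;Z|U,S)=2\mathbb EL=m+1.$$

So (4) holds, and $(R_0^*,R_1^*)\in\mathcal R_{\rm in}(w)\subseteq\mathcal C(w^{\mathcal I})$.

*Converse for superposition:* Suppose $(R_0,R_1)=(R_0^*-\Delta,R_1^*-\Delta)$ satisfies (3a)–(3e) for $w^{\mathcal I}$. Put $\Omega=UV$. The input law is now arbitrary. By (3a) and (P1),

$$m-1-\Delta\le I(U;X_0|N),\qquad\text{so}\qquad H(X_0|U,N)\le\Delta.$$

Receiver 1 is not given $S$, and $H(Y_1|\Omega W)\ge I(Y_1;N|\Omega W)$. So (3c) gives

$$R_0+R_1\le H(Y_1)-I(\Omega WY_1;N)\le m-1+h+\mathbb EL-I(\Omega\Theta;N).$$

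By (3e) and (P1), whether or not receiver 3 is given $S$,

$$\begin{aligned}
R_0+R_1&\le I(\Omega;Z|N)+H(Y_1|\Omega,N)\\
&\le2m-H(Z|\Omega,N)+\Delta+H(\Theta|\Omega,N)+\mathbb EL\\
&=2m+h+\Delta-\mathbb EL-\Phi.
\end{aligned}$$

Add the two bounds and use $2(R_0+R_1)=3m-1+2h-4\Delta$. The result is

$$\Phi+I(\Omega\Theta;N)\le5\Delta.$$

Since $\Phi\ge0$, we get $H(N|\Omega,\Theta)\ge\kappa-5\Delta$. Lemma 3 then gives $14\kappa-4\le\Phi\le5\Delta$, a contradiction.

***Case 2: $3\notin\mathcal I$.*** The state is $S=\Theta$, uniform on its alphabet, so $2\mathbb EL=m+1$. Put

$$a=2mK^2,\qquad b=a-m+\kappa+2+\mu/2.$$

The input is $X=(A,N,J,X_0)$. Here $A$ is a $K\times K$ table of words in $\Sigma^m$, which holds $a$ bits. Also $N,J\in[K]$ and $X_0\in\{0,1\}^b$. Let $Z$ be the entry $A(N,J)$ with its first $L$ symbols overwritten by those of $B_N$. The outputs are

$$Y_1=(S,A,N),\qquad Y_2=(S,A),\qquad Y_3=(Z,X_0).$$

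Receivers 1 and 2 are already informed, so $w^{\mathcal I}$ is equivalent to $w$. Put $(R_0^*,R_1^*)=(a,\kappa)$.

*Achievability:* We code over pairs of channel uses, indexed by $t=1,2$. The tables will hold a jointly chosen pair of words for every possible value of $(N_1,N_2)$. The inputs $J_1,J_2$ then let both uses look up the same pair.

Let $U$ be independent of the states and consist of the following independent uniform objects:

- an ordering of $\Sigma^m\times\Sigma^m$ for each $(\nu_1,\nu_2)\in[K]^2$;
- two $K\times K$ tables of filler words;
- the two inputs $X_{0,1}$ and $X_{0,2}$.

For each $(\nu_1,\nu_2)$, find the first pair $(z_1,z_2)$ in the corresponding ordering such that, for $t=1,2$, the word $z_t$ starts with the length-$L_t$ prefix of the word $B_{\nu_t}$ of $S_t$. Store $z_1$ in $A_1(\nu_1,\nu_2)$ and $z_2$ in $A_2(\nu_2,\nu_1)$. Then replace the first $L_t$ symbols of every entry of $A_t$ by filler.

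The pair $(A_1,A_2)$ is a function of $(U,S_1,S_2)$. Given the states, the selected pairs are independent and have uniform suffixes. Hence $(A_1,A_2)$ is uniform given the states.

Let $W=(N_1,N_2)$ be uniform and independent of $(U,S_1,S_2)$. Set $J_1=N_2$ and $J_2=N_1$, and let $V$ be constant. For the two-use channel,

$$G_2(U)=2a,\qquad G_1(W|U)=2\kappa,\qquad G_1(UW)=2a+2\kappa.$$

The output $(Z_1,Z_2)$ is the pair selected for $(N_1,N_2)$, and it is uniform on $\Sigma^m\times\Sigma^m$. Let $\tau$ be its position in the ordering. Given the states and $W$, a fraction $4^{-L_1-L_2}$ of all pairs qualifies, so the conditional mean of $\tau$ is at most $4^{L_1+L_2}$. By Jensen's inequality, $\mathbb E\log\tau\le2(m+1)$. Comparing $\tau$ with the law proportional to $1/i$ on $[2^{4m}]$ gives

$$H(\tau)\le\mathbb E\log\tau+\log(4m)\le2m+\mu+4.$$

Since $(U,W,\tau)$ determines $(Z_1,Z_2)$,

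$$G_3(U)\ge2b+4m-2\kappa-(2m+\mu+4)=2a.$$

So $(2a,2\kappa)$ satisfies (3a)–(3e) for the two-use channel. By Corollary 1.1, $(a,\kappa)\in\mathcal C(w)$.

*Converse for superposition:* Suppose $(a-\Delta,\kappa-\Delta)$ satisfies (3a)–(3e) for a single use. By (3a), $a-\Delta\le I(U;A|S)$, so $H(A|U,S)\le\Delta$. By (3d),

$$a+\kappa-2\Delta\le I(U;A|S)+H(A,N|U,S)\le a+H(N|U,S).$$

Thus $H(N|U,\Theta)\ge\kappa-2\Delta$. Lemma 3 with $\Omega=U$ gives $\Phi\ge14\kappa-4$.

On the other hand, (3e) and (P1) give

$$\begin{aligned}
a+\kappa-2\Delta&\le G_3(U)+I(V;X|U,S)+H(X|U,V,S)\\
&=H(Y_3)-H(Y_3|U)-I(U;S)+H(X|U,S).
\end{aligned}$$

Put $e=H(X_0|U,S,A,N,J)$. Since $Z$ is a function of $(S,A,N,J)$, the four terms satisfy

$$H(Y_3)\le2m+b,\qquad H(Y_3|U)\ge H(Z|U,N)+e,$$

$$I(U;S)\ge h-H(\Theta|U,N)-\kappa,\qquad H(X|U,S)\le\Delta+2\kappa+e.$$

Therefore

$$a+\kappa-2\Delta\le2m+b+3\kappa+\Delta-(m+1)-\Phi.$$

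Substituting the value of $b$ gives $\Phi\le13\kappa+3\Delta+1$. This is less than $14\kappa-4$, a contradiction. ∎

***Remark 2:*** The two cases have different causes. In Case 1, superposition makes receiver 1 decode a state-dependent codeword that only receiver 3 needs. The auxiliary $W_3$ of Theorem 1 removes that requirement. In Case 2, the superposition region of two channel uses is larger than twice that of one use. We do not claim that the rate pair of Case 2 belongs to $\mathcal R_{\rm in}(w)$.

## V. EXAMPLE: LINEAR DETERMINISTIC CHANNELS

In this section no receiver needs to be informed. Let $X$ and $S$ be vectors over a finite field $\mathbb F_q$, with $S$ uniform. Let $Y_1$ and $Y_3$ be linear functions of $(X,S)$, and let $Y_2$ be a linear function of $Y_1$.

Write $\mathsf y_k$ and $\mathsf s$ for the spaces of linear forms in $(X,S)$ spanned by the coordinates of $Y_k$ and $S$. Let $Y_0$ list a basis of $\mathsf y_0=\mathsf y_2\cap\mathsf y_3$. Let $H^*$ denote entropy when $X$ is uniform and independent of $S$. Measure entropies and rates in units of $\log q$, so that

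$$H^*(Y_k|S)=\dim\mathsf y_k-\dim(\mathsf y_k\cap\mathsf s).$$

***Theorem 4:*** The capacity region of this MBC equals $\mathcal R_{\rm in}$. It is the set of nonnegative pairs such that

$$\begin{aligned}
R_0&\le\min\{H^*(Y_2|S),\ H^*(Y_3|S)\},\\
R_0+R_1&\le H^*(Y_1|S),\\
2R_0&\le H^*(Y_0|S)+H^*(Y_2,Y_3|S),\\
2R_0+R_1&\le H^*(Y_0|S)+H^*(Y_1,Y_3|S).
\end{aligned}\tag{14}$$

***Proof:***

*Achievability:* Take $X$ uniform and independent of $S$. Let $U=Y_0$, let $V$ be constant, and let $W_k=Y_k$. Set

$$r(U)=\max\{R_0,\ H^*(Y_0|S)\},\qquad r(D_k)=H^*(Y_k|S)=G_k(D_k).$$

Then

$$\begin{aligned}
r(UW_2W_3)&=H^*(Y_0|S)+H^*(Y_2,Y_3|S)-r(U),\\
r(UW_1W_2W_3)&=H^*(Y_0|S)+H^*(Y_1,Y_3|S)-r(U).
\end{aligned}$$

For either value of the maximum, (14) gives the first two lines of (2). The last line of (2) follows from (P3) and $r(U)\ge H^*(Y_0|S)$.

*Converse:* The first two lines of (14) are the single-receiver bounds obtained by revealing $S$. For the others, let $S'$ and $S''$ list bases of

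$$\mathsf s'=(\mathsf s\cap\mathsf y_2)+(\mathsf s\cap\mathsf y_3)\quad\subseteq\quad\mathsf s''=\mathsf s\cap(\mathsf y_2+\mathsf y_3).$$

For $k=2,3$ we have $\mathsf y_k\cap\mathsf s'=\mathsf y_k\cap\mathsf s$. Fano's inequality therefore gives

$$nR_0-o(n)\le I(M_0;Y_k^n|S'^n)\le nH^*(Y_k|S)-H(Y_k^n|M_0,S'^n).$$

The sequence $S''^n$ is independent of $M_0$ and is a function of $(Y_2^n,Y_3^n)$. Hence

$$\sum_{k=2,3}H(Y_k^n|M_0,S'^n)\ge n(\dim\mathsf s''-\dim\mathsf s')+H(Y_2^n,Y_3^n|M_0,S^n).$$

The dimension formula, applied to $\mathsf s'$ and to $\mathsf y_2+\mathsf y_3$, gives

$$H^*(Y_2|S)+H^*(Y_3|S)-\dim\mathsf s''+\dim\mathsf s'=H^*(Y_0|S)+H^*(Y_2,Y_3|S).$$

Combining the last three displays, we obtain

$$2nR_0-o(n)\le nH^*(Y_0|S)+nH^*(Y_2,Y_3|S)-H(Y_2^n,Y_3^n|M_0,S^n).$$

This proves the third line of (14). The fourth follows by adding

$$nR_1-o(n)\le H(Y_1^n|M_0,S^n)\le H(Y_2^n,Y_3^n|M_0,S^n)+nH^*(Y_1|Y_2,Y_3,S).\qquad∎$$

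***Remark 3:*** For the binary channel $Y_1=Y_2=X$, $Y_3=X\oplus S$, the region is $2R_0+R_1\le1$. Its endpoint $R_0=1/2$ is known from [10], whose converse idea is extended above. Informing receiver 3 enlarges the region to $R_0+R_1\le1$. Thus a deterministic receiver 3 can benefit from the SI. In contrast, Theorem 2 shows that a deterministic receiver 1 does not benefit from it once receiver 3 is informed.

## VI. CONCLUSION

We enlarged the achievable region of the MBC with non-causal SI, by an unbounded amount on suitable channels. The new region is the capacity region when receiver 3 is informed and receiver 1 is informed or deterministic. It is also the capacity region of linear deterministic MBCs with uniform SI. Three-layer superposition is optimal for all MBCs exactly when receivers 1 and 3 have the SI. We have not determined the capacity region of a general MBC in the other six cases.
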